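\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Optimistic Online Caching with Optimal Regret\\ for Every Profile of Prediction Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a cache of size $k$ that serves batches of requests for $N$ files with the help of untrusted predictions. Let $\Delta_i$ be the root of the cumulative squared prediction error of file $i$, and let $m=\min\{k,N-k\}$. Faticanti and Neglia proved the regret bounds $2\sqrt{2m}\|\Delta\|_2$ and $2\|\Delta\|_1$ for two different policies. We give one policy that satisfies both bounds, constants included, and whose regret is also at most $3.4\sum_j\min\{1,m/j\}\Delta_{(j)}$, where $\Delta_{(j)}$ is the $j$-th largest error. This can be smaller than both bounds by a factor polynomial in $N$. A finer bound for the same policy also accounts for the largest error of each file in a single batch. We prove lower bounds that match these two new guarantees, up to universal constants, for every cache size and every integer error profile. The policy needs no information about the errors, the batch sizes or the horizon.
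\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Online learning provides caching policies that compete with the best static allocation on any sequence of requests~\cite{paschos,bhattacharjee,salem}. When a forecast of the next requests is available, \emph{optimistic} policies make the regret depend on the forecast errors alone~\cite{mhaisen}. Their updates are expensive, so it is natural to perform one update per batch of requests.

Faticanti and Neglia~\cite{fn} analysed two optimistic policies in this batched setting. Optimistic Bipartite Caching (OBC) has one learning rate for the whole catalog, and Per-Coordinate Optimistic Caching (PCOC) has one for each file. In the notation of the abstract, their Theorems~5.1 and~5.2 state that
\begin{equation}\label{eq:old}
\Reg_T(\mathrm{OBC})\le 2\sqrt{2m}\,\|\Delta\|_2,\qquad
\Reg_T(\mathrm{PCOC})\le 2\|\Delta\|_1 .
\end{equation}
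Which bound is smaller depends on how the errors are spread over the files, and the operator does not know this when choosing a policy. Moreover, both bounds grow polynomially with $N$ when many files have similar errors.

In this paper we determine how the regret should depend on the errors. Our contributions are as follows.

\noindent{\it 1)} We introduce Layered Optimistic Caching (LOC), a policy with no parameter to tune, whose regret never exceeds either bound in~\eqref{eq:old}.

\noindent{\it 2)} We prove (Theorem~\ref{thm:upper}) that its regret is at most a universal constant times
\begin{equation}\label{eq:rate}
\sum_{j\le m}\Delta_{(j)}+\sum_{j>m}\frac mj\left(\frac{\Delta_{(j)}}{\sqrt{1+\ln(j/m)}}+M_{(j)}\right).
\end{equation}
Here $M_i\le\Delta_i$ is the largest error of file $i$ in one batch, and $(j)$ denotes the $j$-th largest entry.

\noindent{\it 3)} We prove (Theorem~\ref{thm:lower}) that~\eqref{eq:rate} is the minimax regret, up to universal constants, for every $N$, every $k$ and every integer profile of sorted errors. The lower bound applies even to policies that are told the profile.

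\noindent{\it 4)} We show that the gain over~\eqref{eq:old} can be polynomial in both scenarios used in~\cite{fn} to compare OBC with PCOC.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the problem. Section~\ref{sec:policy} defines LOC. Section~\ref{sec:analysis} contains the upper bound, the lower bound and the comparison, and Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}
Paschos et al.~\cite{paschos} formulated caching as an online convex optimization problem, and Bhattacharjee et al.~\cite{bhattacharjee} sharpened the worst-case lower bounds. Si Salem et al.~\cite{salem} studied batches without predictions and showed that the choice of mirror map should depend on the diversity of a batch.

Optimistic learning was developed by Rakhlin and Sridharan~\cite{rakhlin} and, for adaptive Follow-The-Regularized-Leader (FTRL), by Mohri and Yang~\cite{mohri}. Mhaisen et al.\ applied it to fractional~\cite{mhaisen} and discrete~\cite{discrete} caching, with FTRL bounds of order $\sqrt k\|\Delta\|_2$; see also the survey~\cite{survey}. The work closest to ours is~\cite{fn}, whose model we adopt.

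For $k=1$ the problem is prediction with expert advice, where more is known. Bubeck et al.~\cite{bubeck} used a weighted entropy for experts with different known ranges. Chen et al.~\cite{chen} combined it with the second-order corrections of~\cite{hazan,steinhardt}. For losses and predictions bounded by one, they obtained regret $O(\Delta_{i}\sqrt{\ln(NT)}+\ln(NT))$ against each expert $i$. Moulin et al.~\cite{moulin} and Shibukawa and Ito~\cite{shibukawa} handle unknown ranges, in order to deal with heavy tails, by combining individual scales with a global one. All these bounds contain a logarithm of $N$, however quickly the sorted errors decay. In contrast, for $k=1$ and $\Delta_{(j)}\le\Delta_{(1)}j^{-\kappa}$ with any fixed $\kappa>0$, the quantity~\eqref{eq:rate} is $O(\Delta_{(1)})$. Bounds that depend on the comparator, such as that of~\cite{chen}, can be smaller than ours when the best file is well predicted. Our optimality statement concerns bounds which, like~\eqref{eq:old}, depend only on the error profile.

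We borrow the weighted entropy and the corrections from these works. We also prove the regret bound through a one-step inequality that holds for errors of any size, as in the Burkholder method of Foster et al.~\cite{foster}. That paper obtains separate $\ell_2$ and $\ell_1$ bounds on the ball and the cube, and our Cauchy--Schwarz step~\eqref{eq:cs} was suggested by the special function of Os\k{e}kowski~\cite{osekowski} behind them. The lower bound builds on the halving argument of Littlestone~\cite{littlestone} and on the blocks of random signs of Ben-David et al.~\cite{bendavid}. The main new ingredient is a regularizer with one layer for each error level, shaped by the number of files that have reached that level.

\section{System Description and Problem Formulation}\label{sec:model}
\subsection{System Model}
\noindent{\bf Cache State}. The catalog $\{1,\dots,N\}$ consists of files of equal size. The cache has integer capacity $k$, with $1\le k<N$, and may store fractions of files. Its state in slot $t$ is a point $\x_t$ of
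\[
\X=\Big\{\x\in[0,1]^N:\ \sum_i x_i=k\Big\}.
\]

\noindent{\bf Requests and Costs}. In slot $t$, file $i$ is requested $r_{t,i}\in\{0,1,\dots\}$ times. Batches may have different sizes. A miss on file $i$ costs $w_i>0$, so the cost of the slot is $\sum_iw_ir_{t,i}(1-x_{t,i})$. Its gradient $\g_t$ has entries $g_{t,i}=-w_ir_{t,i}$.

\noindent{\bf Predictions}. Before choosing $\x_t$, the policy receives an estimate $\tilde{\mathbf r}_t$ of the batch and forms $\tilde g_{t,i}=-w_i\tilde r_{t,i}$. A missing prediction is taken to be zero. We define
\[
\delta_{t,i}=g_{t,i}-\tilde g_{t,i},\qquad
\Delta_{t,i}=\Big(\sum_{s\le t}\delta_{s,i}^2\Big)^{1/2},\qquad
\Delta_i=\Delta_{T,i},\qquad M_i=\max_{t\le T}|\delta_{t,i}| .
\]

\subsection{Online Caching Problem}
The regret of a policy on a sequence of requests and predictions is
\[
\Reg_T=\max_{\x^\star\in\X}\sum_{t=1}^T\g_t^\top(\x_t-\x^\star).
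\]
We write $\g_{1:t}=\sum_{s\le t}\g_s$ and $u^+=\max\{u,0\}$. Set $m=\min\{k,N-k\}$ and, for integers $j\ge1$,
\[
\theta_j=\min\{1,m/j\},\qquad \ell_j=1+\ln(1/\theta_j).
\]
For a nonnegative vector $v$ with sorted entries $v_{(1)}\ge\dots\ge v_{(N)}$, let
\begin{equation}\label{eq:norms}
\Lambda(v)=\sum_{j=1}^N\theta_jv_{(j)},\qquad
\Gamma(v)=\sum_{j=1}^N\frac{\theta_j}{\sqrt{\ell_j}}\,v_{(j)} .
\end{equation}
The weights are nonincreasing, so each expression is a maximum of linear forms over the orderings of the files. Hence $\Lambda$ and $\Gamma$ are monotone and sublinear. The quantity~\eqref{eq:rate} is within a factor two of $\Gamma(\Delta)+\Lambda(M)$. We will often use the following identity, valid for any weights $\beta_j$:
\begin{equation}\label{eq:cake}
\int_0^\infty\ \sum_{j\le|\{i:\,v_i>\eps\}|}\beta_j\ d\eps=\sum_{j=1}^N\beta_jv_{(j)} .
\end{equation}

\section{Layered Optimistic Caching (LOC)}\label{sec:policy}
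We describe and analyse LOC for $k=m$. If $k>N/2$, we run it with capacity $m$ on $-\g_t$ and $-\tilde\g_t$, and store $\mathbf 1-\x_t$. This preserves the regret and the vectors $\Delta$ and $M$. The analysis does not use the sign of the gradients.

\subsection{The regularizer}
Fix $\lambda=1.38$ and $\gamma=1.72$. For $p\in(0,1]$ and $x\ge0$, consider the convex functions
\[
\phi_p(x)=\int_0^x\ln\frac up\,du=x\ln\frac xp-x,\qquad
\psi_p(x)=\int_0^x\Big(\ln\frac up\Big)^+du .
\]
The \emph{layer} of a set $S$ of files is
\begin{equation}\label{eq:layer}
F_S(\x)=\sum_{i\in S}\big(\lambda\phi_p(x_i)+x_i\big)+\lambda\sum_{i\notin S}\psi_p(x_i)+\gamma m\ln\frac1p,
\qquad p=\frac m{m+|S|}.
\end{equation}
Note that $F_\emptyset$ vanishes on $[0,1]^N$. LOC keeps a \emph{scale} $\sigma_{t,i}\ge0$ and a \emph{correction} $c_{t,i}\ge0$ for each file. Its regularizer is
\begin{equation}\label{eq:reg}
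\Psi_t(\x)=\int_0^\infty F_{S_t(\eps)}(\x)\,d\eps+\mathbf c_t^\top\x,
\qquad S_t(\eps)=\{i:\sigma_{t,i}>\eps\}.
\end{equation}
The integral is a finite sum with at most $N$ terms.

At level $\eps$, the files whose scale exceeds $\eps$ receive a full entropy term. Every other file is regularized only when its cached fraction exceeds $p$. Thus a file that has been well predicted so far can take a small share of the cache freely. This share shrinks as more files turn out to have errors of size $\eps$.

\subsection{The update}
Define
\[
\nu_{t,i}=|\{i':\Delta_{t,i'}>\Delta_{t,i}/2\}|,\qquad z_j=\max\{1,\sqrt{\ell_j}/4\}.
\]
The number $\nu_{t,i}$ is a coarse rank of file $i$. Algorithm~\ref{alg} adds each error either to the scale or to the correction. We call these two cases a \emph{scale step} and a \emph{correction step}.

\begin{algorithm}[ht]
Set $\sigma_{0,i}=c_{0,i}=0$ for all $i$\;
\For{$t=1,2,\dots$}{
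Receive $\tilde\g_t$ and choose $\x_t\in\arg\min_{\x\in\X}\{\Psi_{t-1}(\x)+(\g_{1:t-1}+\tilde\g_t)^\top\x\}$\;
Serve the batch and compute $\delta_{t,i}$, $\Delta_{t,i}$ and $\nu_{t,i}$ for all $i$\;
Set $\sigma_{t,i}=\sigma_{t-1,i}$ and $c_{t,i}=c_{t-1,i}$ for all $i$\;
\ForEach{$i$ with $\delta_{t,i}\ne0$}{
\eIf{$|\delta_{t,i}|\le\sigma_{t-1,i}$ and $\Delta_{t,i}\le z_{\nu_{t,i}}\sigma_{t-1,i}$}
{$c_{t,i}\leftarrow c_{t-1,i}+\delta_{t,i}^2/\sigma_{t-1,i}$\;}
{$\sigma_{t,i}\leftarrow(\sigma_{t-1,i}^2+\delta_{t,i}^2)^{1/2}$\;}
}}
\caption{Layered Optimistic Caching}\label{alg}
\end{algorithm}

We always have $\sigma_{t,i}\le\Delta_{t,i}$. A correction step therefore requires $z_{\nu_{t,i}}>1$, that is, $\nu_{t,i}>e^{15}m$. For $N\le e^{15}m$ the policy simply uses $\sigma_{t,i}=\Delta_{t,i}$ and $\mathbf c_t=0$. Corrections serve only to obtain the optimal logarithmic factors when $N/m$ is very large.

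The objective in line~3 is separable. The derivative of each of its terms is nondecreasing and piecewise linear in $\ln x_i$, with at most $N$ breakpoints. The update thus reduces to a search for the multiplier of the capacity constraint.

\section{Performance Analysis}\label{sec:analysis}
We first bound the regret of LOC. We then prove a matching lower bound and compare the result with~\eqref{eq:old}.

\subsection{Regret bound of LOC}
\begin{theorem}\label{thm:upper}
For every horizon $T$ and every sequence of requests and predictions, LOC satisfies all of the following:
\begin{align}
\Reg_T&\le 26\,\Gamma(\Delta)+5\,\Lambda(M),\label{eq:main}\\
\Reg_T&\le 3.4\,\Lambda(\Delta),\label{eq:harmonic}\\
\Reg_T&\le\min\big\{2.823\sqrt m\,\|\Delta\|_2,\ 1.78\,\|\Delta\|_1\big\}.\label{eq:both}
\end{align}
\end{theorem}

Since $2.823<2\sqrt2$, inequality~\eqref{eq:both} implies both bounds in~\eqref{eq:old}. The proof uses three lemmas. For $x,y\ge0$ let
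\[
a(x,y)=\sqrt{y^2+((x-y)^+)^2},\qquad b(x,y)=\sqrt{y^2-((y-x)^+)^2}.
\]
Then $0\le b\le y$ and $a^2=b^2+(x-y)^2$. Also, $a$ is nondecreasing and $1$-Lipschitz in $x$. For $x>0$ let $K(y,x)=y\ln(y/x)-y+x\ge0$, with $0\ln0=0$.

\begin{lemma}\label{lem:scalar}
For $x>0$ and $y\ge0$, we have $a(x,y)-b(x,y)\le\lambda K(y,x)$.
\end{lemma}
\begin{proof}
If $y=0$, then $a-b=x=K$. Otherwise, by homogeneity, take $y=1$ and $x=1+d$, so that $K=d-\ln(1+d)$.

Suppose $d=-u$ with $u\in[0,1)$. Both $a-b=1-\sqrt{1-u^2}$ and $K$ vanish at $u=0$. Their derivatives in $u$ satisfy $u/\sqrt{1-u^2}\le u/(1-u)$, so $a-b\le K$.

For $d\ge0$, let $\chi(d)=\lambda(d-\ln(1+d))-(\sqrt{1+d^2}-1)$. Then $\chi(0)=0$, and for $d>0$ the derivative $\chi'(d)$ has the sign of
\[
\lambda^2(1+d^2)-(1+d)^2=0.9044\,d^2-2d+0.9044 .
\]
The only local minimum of $\chi$ on $(0,\infty)$ is thus at the larger root $d=1.57749\ldots$. There $\lambda(d-\ln(1+d))>0.870$ and $\sqrt{1+d^2}-1<0.868$. Hence $\chi\ge0$.
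\end{proof}

The next lemma is the key step. It allows any number of files to enter a layer in the same slot.

\begin{lemma}\label{lem:layer}
Let $S\subseteq S'$ and $\x,\y\in\X$, with $x_i>0$ for all $i\in S$. Then
\[
F_{S'}(\y)-F_S(\x)-\nabla F_S(\x)^\top(\y-\x)\ \ge\ \sum_{i\in S'}a(x_i,y_i)-\sum_{i\in S}b(x_i,y_i).
\]
\end{lemma}
\begin{proof}
Let $p\ge p'$ be the parameters of $S$ and $S'$ in~\eqref{eq:layer}, and let $\eta=1-p'/p\in[0,1)$. The left side equals $\gamma m\ln\frac1{1-\eta}$ plus one term $J_i$ for each file. We bound these terms, writing $x,y$ for $x_i,y_i$.

If $i\notin S'$, then $J_i\ge0$, because $\psi_{p'}\ge\psi_p$ and $\psi_p$ is convex.

If $i\in S$, then $J_i=\lambda K(y,x)+\lambda y\ln(p/p')\ge a(x,y)-b(x,y)$ by Lemma~\ref{lem:scalar}.

If $i\in S'\setminus S$, put $\bar x=\max\{x,p\}$ and $v=(1-\eta)\bar x>0$. The tangent of $\psi_p$ at $x$, evaluated at $y$, is $y\ln(\bar x/p)-\bar x+p$. Therefore
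\[
J_i=y+\lambda K(y,v)-\lambda(v+p-\bar x).
\]
Lemma~\ref{lem:scalar}, the bound $b\le y$ and the bound $v\ge(1-\eta)x$ give
\[
y+\lambda K(y,v)\ge a(v,y)\ge a(x,y)-\eta x .
\]
Moreover, $v+p-\bar x=p'-\eta(x-p)^+$. Since $\lambda\ge1$, we obtain
\[
J_i\ge a(x,y)-\big(\lambda p'+\eta\min\{x,p\}\big).
\]

We now sum the subtracted terms over $S'\setminus S$. We have $|S'\setminus S|\,p'=m\eta$, $|S'\setminus S|\,p=m\eta/(1-\eta)$ and $\sum_ix_i=m$. It therefore suffices to prove
\begin{equation}\label{eq:eta}
\lambda\eta+\eta\min\Big\{1,\frac\eta{1-\eta}\Big\}\le\gamma\ln\frac1{1-\eta}.
\end{equation}
This holds at $\eta=0$. It holds at $\eta=1/2$ because $1.19<1.72\ln2$. On $[0,1/2]$, the right side minus the left side is concave, since its second derivative is $\gamma(1-\eta)^{-2}-2(1-\eta)^{-3}<0$. On $[1/2,1)$, the left side divided by $\eta$ is constant, while the right side divided by $\eta$ increases. This proves~\eqref{eq:eta}.
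\end{proof}

\begin{lemma}\label{lem:range}
There are weights $\omega_j\ge0$ such that $F_S(\y)\le\sum_{j\le|S|}\omega_j$ for all $S$ and all $\y\in\X$, and
\begin{equation}\label{eq:omega}
\omega_j\le\min\{1.77,\ 3.1\,\theta_j\},\qquad \Big(\sum_j\omega_j^2\Big)^{1/2}\le2.818\sqrt m .
\end{equation}
\end{lemma}
\begin{proof}
Let $s=|S|/m$, so that $p=1/(1+s)$. Let $Y=\frac1m\sum_{i\in S}y_i$, which lies in $[0,\min\{s,1\}]$. By convexity, $\phi_p(y_i)\le y_i\phi_p(1)$ and $\psi_p(y_i)\le y_i\psi_p(1)$. Since $\lambda+\gamma=3.1$, this gives
\[
F_S(\y)/m\le f(s)+Y(1-\lambda p),\qquad f(s)=3.1\ln(1+s)-\lambda(1-p).
\]
We claim that the right side is at most
\[
\Phi(s)=\begin{cases}1.77\,s,&s\le1,\\ 1.77+3.1\ln\frac{1+s}2,&s\ge1.\end{cases}
\]
For $s\ge1$ we have $\lambda p<1$, so the right side is at most $3.1\ln(1+s)-0.38$. The claim follows from $3.1\ln2-0.38<1.77$.

For $s\le1$ it suffices to check $Y=0$ and $Y=s$. The first case follows from $f(0)=0$ and $f'(s)=3.1p-1.38p^2\le1.72$. In the second case, the derivative of $f(s)+s(1-\lambda p)-1.77s$ is $-0.77+3.1p-2.76p^2$. This quadratic is negative at $p=1$ and positive at $p=1/2$. As $s$ goes from $0$ to $1$, it therefore changes sign once, from negative to positive. The maximum is thus attained at $s=0$ or $s=1$, where the claim holds.

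Now set $\omega_j=m\int_{(j-1)/m}^{j/m}\Phi'(s)\,ds$, so that $\sum_{j\le|S|}\omega_j=m\Phi(|S|/m)$. Then $\omega_j=1.77$ for $j\le m$, and $\omega_j\le3.1m/(m+j-1)$ for $j>m$. This gives the first part of~\eqref{eq:omega}. By Jensen's inequality,
\[
\sum_j\omega_j^2\le m\int_0^\infty\Phi'(s)^2ds=m\Big(1.77^2+\frac{3.1^2}2\Big)<2.818^2\,m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the regret is at most the final regularizer.}
If $\sigma_{t-1,i}>0$, then $x_{t,i}>0$. Indeed, the $i$-th term of $\Psi_{t-1}$ has slope $-\infty$ at zero, so otherwise a small move towards $(m/N)\mathbf1$ would decrease the objective. Hence $\Psi_{t-1}$ is differentiable at $\x_t$, and optimality gives
\begin{equation}\label{eq:opt}
\big(\nabla\Psi_{t-1}(\x_t)+\g_{1:t-1}+\tilde\g_t\big)^\top(\y-\x_t)\ge0\qquad\text{for all }\y\in\X .
\end{equation}
Fix $\y\in\X$, and write $a_i=a(x_{t,i},y_i)$ and $b_i=b(x_{t,i},y_i)$. Apply Lemma~\ref{lem:layer} to $S_{t-1}(\eps)\subseteq S_t(\eps)$ and integrate over $\eps$:
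\begin{multline}\label{eq:integrated}
\Psi_t(\y)-\Psi_{t-1}(\x_t)-\nabla\Psi_{t-1}(\x_t)^\top(\y-\x_t)\\
\ge\sum_i\big[\sigma_{t,i}a_i-\sigma_{t-1,i}b_i+(c_{t,i}-c_{t-1,i})y_i\big].
\end{multline}
The update ensures $|\delta_{t,i}|\le\sigma_{t,i}$. Since $a_i^2=b_i^2+(x_{t,i}-y_i)^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sigma_{t,i}a_i\ge\sqrt{\sigma_{t,i}^2-\delta_{t,i}^2}\;b_i+|\delta_{t,i}|\,|x_{t,i}-y_i| .
\end{equation}
We also have
\[
\sqrt{\sigma_{t,i}^2-\delta_{t,i}^2}\ge\sigma_{t-1,i}-(c_{t,i}-c_{t-1,i}).
\]
This is an equality in a scale step or when $\delta_{t,i}=0$. In a correction step it follows from $\sqrt{1-u}\ge1-u$ on $[0,1]$. As $0\le b_i\le y_i$, the right side of~\eqref{eq:integrated} is therefore at least $(\g_t-\tilde\g_t)^\top(\x_t-\y)$. Adding~\eqref{eq:opt} yields
\[
\Psi_t(\y)+\g_{1:t}^\top\y\ \ge\ \Psi_{t-1}(\x_t)+\g_{1:t-1}^\top\x_t+\g_t^\top\x_t .
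\]
Take $\y=\x_{t+1}$ for $t<T$, and take the best static state $\y=\x^\star$ for $t=T$. Summing over $t$ and using $\Psi_0=0$ gives $\Reg_T\le\Psi_T(\x^\star)$. Let $\sigma$ be the vector of final scales $\sigma_{T,i}$. By Lemma~\ref{lem:range} and~\eqref{eq:cake},
\begin{equation}\label{eq:master}
\Reg_T\le\sum_j\omega_j\sigma_{(j)}+E,\qquad E=m\max_ic_{T,i}.
\end{equation}

\emph{Step 2: the corrections.}
Let $n(\eps)=|\{i:\Delta_i>\eps\}|$. Define the nondecreasing function $\zeta$ by $\zeta(n)=\sqrt{\ell_n}$ for $n>e^{15}m$, and $\zeta(n)=0$ otherwise. In a correction step $z_{\nu_{t,i}}=\zeta(\nu_{t,i})/4$. Using $\delta_{t,i}^2\le2\Delta_{t,i}(\Delta_{t,i}-\Delta_{t-1,i})$ and the test in line~7, we get
\[
\frac{\delta_{t,i}^2}{\sigma_{t-1,i}}\le\frac{\zeta(\nu_{t,i})}2(\Delta_{t,i}-\Delta_{t-1,i})
\le\int_{\Delta_{t-1,i}/2}^{\Delta_{t,i}/2}\zeta(n(\eps))\,d\eps .
\]
The last inequality holds because $\nu_{t,i}\le n(\eps)$ for $\eps\le\Delta_{t,i}/2$. Summing over $t$ gives $E\le m\int_0^\infty\zeta(n(\eps))\,d\eps$. We bound this integral in three ways.

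For $n>e^{15}m$, put $u=n/(e^{15}m)>1$. Then $\zeta(n)=\sqrt{16+\ln u}\le4u^{1/4}$. In particular $m\zeta(n)\le4e^{-15}n$ for all $n$, and so
\begin{equation}\label{eq:E1}
E\le4e^{-15}\|\Delta\|_1 .
\end{equation}
Next, $n(\eps)\le\|\Delta\|_2^2/\eps^2$. Let $\eps_0=\|\Delta\|_2/\sqrt{e^{15}m}$. Then $\zeta(n(\eps))$ vanishes for $\eps>\eps_0$ and is at most $4\sqrt{\eps_0/\eps}$ otherwise. Thus
\begin{equation}\label{eq:E2}
E\le8m\eps_0\le0.005\sqrt m\,\|\Delta\|_2 .
\end{equation}
Finally, for $n>e^{15}m$ we have $\ell_n>16$ and
\[
\sum_{j\le n}\theta_j\ge m+m\ln\frac{n+1}{m+1}\ge m(\ell_n-\ln2)\ge0.95\,m\ell_n .
\]
Since $z_j$ is nondecreasing, $m\zeta(n)=m\ell_n/(4z_n)\le0.3\sum_{j\le n}\theta_j/z_j$. By~\eqref{eq:cake},
\begin{equation}\label{eq:E3}
E\le0.3\,Z,\qquad\text{where}\quad Z=\sum_j\frac{\theta_j}{z_j}\Delta_{(j)}\le\min\{\Lambda(\Delta),\,4\Gamma(\Delta)\}.
\end{equation}

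Now insert $\sigma_{(j)}\le\Delta_{(j)}$ and~\eqref{eq:omega} into~\eqref{eq:master}. With~\eqref{eq:E1}, \eqref{eq:E2} and the Cauchy--Schwarz inequality, this proves~\eqref{eq:both}. With~\eqref{eq:E3}, it proves~\eqref{eq:harmonic}.

\emph{Step 3: the scales.}
For a file with $\sigma_i>0$, let $\tau_i$ be the slot of its last scale step. Put $d_i=\Delta_{\tau_i,i}$, $\nu_i=\nu_{\tau_i,i}$ and $v_i=d_i/z_{\nu_i}$. For the other files put $d_i=v_i=0$. The test in line~7 failed in slot $\tau_i$, so $\sigma_{\tau_i-1,i}\le\max\{M_i,v_i\}$. Consequently, for all $i$,
\begin{equation}\label{eq:sigma}
\sigma_i\le\sqrt{M_i^2+\max\{M_i,v_i\}^2}\le\sqrt2\,M_i+v_i .
\end{equation}
For $\eps>0$ let $I_\eps=\{i:d_i/2\le\eps<d_i\}$. Let $v^\eps$ be the vector equal to $1/z_{\nu_i}$ on $I_\eps$ and to zero elsewhere. Then $v=2\int_0^\infty v^\eps d\eps$ and $|I_\eps|\le n(\eps)$.

List the files of $I_\eps$ in nondecreasing order of $\tau_i$, and let $i$ be the $j$-th one. Each of the first $j$ files $i'$ satisfies $\Delta_{\tau_i,i'}\ge d_{i'}>\eps\ge d_i/2$. Hence $\nu_i\ge j$ and $v^\eps_i\le1/z_j$. By monotonicity, $\Lambda(v^\eps)\le\sum_{j\le n(\eps)}\theta_j/z_j$. Sublinearity and~\eqref{eq:cake} then give $\Lambda(v)\le2Z$.

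Combining this with~\eqref{eq:master}, \eqref{eq:omega}, \eqref{eq:E3} and~\eqref{eq:sigma}, we conclude that
\[
\Reg_T\le3.1\Lambda(\sigma)+0.3Z\le3.1\sqrt2\,\Lambda(M)+6.5Z\le5\Lambda(M)+26\Gamma(\Delta).\qedhere
\]
\end{proof}

Perfect predictions give nonpositive regret. At the other extreme, Theorem~\ref{thm:upper} gives the following guarantee under the boundedness assumption of~\cite{salem,fn}.

\begin{corollary}
Suppose that all vectors $\mathbf r_t$ and $\tilde{\mathbf r}_t$ have entries in $[0,h]$ that sum to at most $R$. Let $\rho=\max\{m,\lceil2R/h\rceil\}$. Then LOC satisfies
\[
\Reg_T\le\|w\|_\infty hm\big(78\sqrt{T\ell_\rho}+5\ell_N\big).
\]
\end{corollary}
\begin{proof}
Measure errors in units of $\|w\|_\infty h$. Then $|\delta_{t,i}|\le1$ and $\sum_i\delta_{t,i}^2\le\rho$, so $\Delta_{(j)}^2\le T\min\{1,\rho/j\}$. Comparison with integrals gives
\[
\sum_{j\le\rho}\frac{\theta_j}{\sqrt{\ell_j}}\le m(2\sqrt{\ell_\rho}-1),\qquad
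\sum_{j>\rho}\theta_j\sqrt{\rho/j}\le2m,\qquad
\sum_{j\le N}\theta_j\le m\ell_N .
\]
Thus $\Gamma(\Delta)\le3m\sqrt{T\ell_\rho}$ and $\Lambda(M)\le m\ell_N$, and we apply~\eqref{eq:main}.
\end{proof}

The corresponding bound for OBC is of order $\|w\|_\infty\sqrt{mRhT}$. For diverse batches, with $R/h\gg m$, the coefficient of $\|w\|_\infty hm\sqrt T$ thus drops from order $\sqrt{R/(hm)}$ to order $\sqrt{\ln(R/(hm))}$.

\subsection{Lower bound for every error profile}
An \emph{integer profile} is a pair of nonincreasing vectors $D,H\in\{0,1,\dots\}^N$ with $\min\{1,D_j\}\le H_j\le D_j$ for all $j$. A sequence of requests and predictions \emph{obeys} the profile if the files can be renumbered so that $\Delta_j\le D_j$ and $M_j\le H_j$ for all $j$.

\begin{theorem}\label{thm:lower}
Let $w_i=1$ for all $i$, let $(D,H)$ be an integer profile, and let $T\ge\max\{D_1^2,\log_2N\}$. For every policy, possibly randomized and depending on $D$, $H$ and $T$, there is a sequence that obeys the profile and on which
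\[
\mathbb E[\Reg_T]\ge\frac1{26}\big(\Gamma(D)+\Lambda(H)\big).
\]
All entries of its requests and predictions lie in $\{0,\dots,2H_1\}$.
\end{theorem}
\begin{proof}
Fix a policy. Let $V$ be its largest expected regret over the finitely many sequences that obey the profile and have entries in $\{0,\dots,2H_1\}$. Put $L=\lfloor\log_2(N/m)\rfloor\ge1$. For $1\le q\le L$, put $d_q=D_{2^qm}$ and $h_q=H_{2^qm}$, and define
\[
A_1=\sum_{j\le m}D_j,\qquad A_2=m\sum_{q=1}^Lh_q,\qquad A_3=m\sum_{q=1}^L\frac{d_q}{\sqrt q}.
\]
The indices $j\le2m$ contribute at most $4A_1$ to $\Gamma(D)+\Lambda(H)$. In a block $2^qm<j\le2^{q+1}m$, the weights $\theta_j$ sum to at most $m\ln2$, and $\ell_j\ge q\ln2$. The blocks with $1\le q\le L$ cover all remaining indices. Hence
\begin{equation}\label{eq:split}
\Gamma(D)+\Lambda(H)\le4A_1+A_2+A_3 .
\end{equation}

We bound each term by means of a random sequence that is independent of the policy's choices. A sequence is described by integer \emph{rewards} $\mathbf u_t$ and predicted rewards $\tilde{\mathbf u}_t$, with entries in $[-H_1,H_1]$. If $k=m$, we set $\mathbf r_t=H_1\mathbf1+\mathbf u_t$ and $\y_t=\x_t$. Otherwise we set $\mathbf r_t=H_1\mathbf1-\mathbf u_t$ and $\y_t=\mathbf1-\x_t$. Predictions are formed from $\tilde{\mathbf u}_t$ in the same way. In both cases $\y_t\in[0,1]^N$ has sum $m$, and $|\delta_{t,i}|=|u_{t,i}-\tilde u_{t,i}|$. The regret is the total reward of the best $m$ files minus $\sum_t\mathbf u_t^\top\y_t$.

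Rewards and predicted rewards that are not specified below are zero. We write $W_n$ for a sum of $n$ independent uniform signs. Since $\mathbb EW_n^2=n$ and $\mathbb EW_n^4\le3n^2$, H\"older's inequality gives $\mathbb E|W_n|\ge\sqrt{n/3}\ge\sqrt n/2$.

\emph{The term $A_1$.} Each file $j\le m$ receives independent uniform signs as rewards in the first $D_j^2$ slots. This obeys the profile, and the policy's expected reward is zero. The comparator takes the files with positive total reward. It fills its remaining places with files $j>m$, which is possible because $N\ge2m$. Thus $V\ge\frac12\sum_{j\le m}\mathbb E|W_{D_j^2}|\ge A_1/4$.

\emph{A tournament.} The other two sequences place $2^Lm$ files in $m$ fixed knockout brackets. Rounds are played in the order $q=L,L-1,\dots,1$. In round $q$, the $2^qm$ active files are matched in pairs and one file of each pair is eliminated. The comparator consists of the $m$ champions. To check the profile, we number the champions first, then the other participants in reverse order of elimination, and then the unused files. A file whose last round is $q$ receives a number at most $2^qm$.

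\emph{The term $A_2$.} Round $q$ lasts one slot, in which every active file has predicted reward $h_q$. A fair coin decides each match. The winner receives $h_q$ and the loser receives zero. Champions have no error, and a file eliminated in round $q$ has a single error, of size $h_q\le d_q$. So the profile is obeyed. In round $q$ the champions earn $mh_q$, while the policy earns at most $mh_q/2$ in expectation. Thus $V\ge A_2/2$.

\emph{The term $A_3$.} Set $d_{L+1}=0$ and
\[
\alpha_q=\sum_{s=q}^L\frac{d_s-d_{s+1}}{\sqrt s}.
\]
The vector $(\alpha_q,\dots,\alpha_L)$ is a nonnegative combination of the indicator vectors of the intervals $\{q,\dots,s\}$. The triangle inequality gives
\begin{equation}\label{eq:budget}
\Big(\sum_{s=q}^L\alpha_s^2\Big)^{1/2}\le\sum_{s=q}^L(d_s-d_{s+1})\sqrt{\frac{s-q+1}s}\le d_q .
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:gain}
\sum_{q=1}^L\alpha_q=\sum_{s=1}^Ld_s\big(\sqrt s-\sqrt{s-1}\big)\ge\frac{A_3}{2m}.
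\end{equation}
Round $q$ now lasts $\lfloor\alpha_q\rfloor^2$ slots, and all predicted rewards are zero. In each slot, every match draws an independent uniform sign $\xi$. Its first file receives $\xi$ and its second file receives $-\xi$. The file with the larger total in this round wins, and ties go to the first file.

By~\eqref{eq:budget}, the tournament takes at most $d_1^2\le T$ slots, and a file whose last round is $q$ has $\Delta_i\le d_q$. Such a file also has $M_i\le\min\{1,d_q\}\le h_q$. So the profile is obeyed.

The policy's expected reward is zero. The reward of the winner of a given match in round $q$ is distributed as $|W_{\lfloor\alpha_q\rfloor^2}|$. Which match of round $q$ a champion came from is determined by the signs of later rounds, and these are independent of the signs of round $q$. Each champion therefore earns at least $\lfloor\alpha_q\rfloor/2$ in round $q$, in expectation. If $\alpha_q>0$, then $d_q\ge1$ and so $h_q\ge1$. Hence $\lfloor\alpha_q\rfloor\ge\alpha_q-h_q$ for every $q$. With~\eqref{eq:gain}, this gives $V\ge A_3/4-A_2/2$.

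We have shown that $A_1\le4V$, $A_2\le2V$ and $A_3\le4V+2A_2\le8V$. The theorem follows from~\eqref{eq:split}.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the minimax regret over the sequences that obey $(D,H)$ is
\[
\Theta\big(\Gamma(D)+\Lambda(H)\big),
\]
and LOC attains this order for all profiles at once. Taking $H=D$ shows that the minimax regret is $\Theta(\Lambda(D))$ when only $\Delta$ is constrained, so~\eqref{eq:harmonic} is tight as well. In particular, consider any valid regret bound that is a nondecreasing function of $(\Delta,M)$ and is invariant under renaming the files. On no integer profile can it improve on~\eqref{eq:main} by more than a universal factor.

\subsection{Comparison with the bounds of OBC and PCOC}
We evaluate the guarantees in the two scenarios of~\cite[Section~5.3]{fn}.

In the first scenario, $|\delta_{t,i}|=\epsilon$ for all $t$ and $i$. The bounds~\eqref{eq:old} equal $\epsilon\sqrt{8mNT}$ and $2\epsilon N\sqrt T$. For $T\ge\ell_N$, the bound~\eqref{eq:main} is $O(\epsilon m\sqrt{T\ell_N})$. It improves on the better of the two by a factor of order $\sqrt{N/(m\ell_N)}$.

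The gain is visible at moderate sizes. When $N\le e^{15}m$, inequality~\eqref{eq:master} gives $\Reg_T\le m\Phi(N/m)\epsilon\sqrt T$. For $N=10^3$ and $k=10$, the coefficient of $\epsilon\sqrt T$ is below $140$ for LOC, about $283$ for OBC and $2000$ for PCOC. For $N=10^6$ and $k=100$, the three coefficients are about $2.8\cdot10^3$, $2.8\cdot10^4$ and $2\cdot10^6$.

In the second scenario, costs are one and requests for file $j$ form a Poisson process of rate $\mu\pi_j$ per slot, with Zipf probabilities $\pi_j\propto j^{-\beta}$. The predictor returns the mean. By the law of large numbers, $\Delta_j/\sqrt{\mu T}\to\sqrt{\pi_j}$ almost surely. For fixed $\beta\in(0,2)$ we have $\sum_j\theta_jj^{-\beta/2}=\Theta(m^{1-\beta/2})$. After division by $\sqrt{\mu T}$, the bounds~\eqref{eq:old} and~\eqref{eq:harmonic} therefore have limits of the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
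\begin{tabular}{lccc}
\hline
 & OBC & PCOC & LOC\\ \hline
$0<\beta<1$ & $\sqrt m$ & $\sqrt N$ & $\sqrt m\,(m/N)^{(1-\beta)/2}$\\
$\beta=1$ & $\sqrt m$ & $\sqrt{N/\ln N}$ & $\sqrt{m/\ln N}$\\
$1<\beta<2$ & $\sqrt m$ & $N^{1-\beta/2}$ & $m^{1-\beta/2}$\\ \hline
\end{tabular}
\end{center}
If $m$ grows as $N^\kappa$ with $0<\kappa<1$, the LOC bound is polynomially smaller than both others for every $\beta\in(0,2)$ except $\beta=1$.

\section{Conclusions}\label{sec:conclusions}
A single optimistic policy satisfies the guarantees of both OBC and PCOC, and attains the minimax regret, up to universal constants, for every integer profile of prediction errors. The $m$ worst predicted files contribute their full errors to the regret. A file of rank $j>m$ contributes at most a fraction of order $m/j$ of its error.

Our upper and lower constants do not match. The lower bound also uses batches whose size grows with the catalog, so a smaller regret may be possible for some profiles when batches are small. Finally, our comparisons concern guarantees, and an evaluation of LOC on request traces is left for future work.

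\end{document}
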